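\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Scheduling with Testing on Parallel Machines: Competitive Ratios
$2.25$ and $1.86$ for the Total Weighted Completion Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial scheduling with optional testing on $m$ identical
machines, with the total weighted completion time as objective. All jobs are
available at time zero and have arbitrary weights, testing times, and upper
bounds. The execution of a tested job may be postponed and may take place on
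another machine.

We give a deterministic $2.25$-competitive algorithm and a randomized algorithm
that is $1.86$-competitive against an oblivious adversary. Both guarantees hold
for every $m$ and without an additive term. The best previous guarantees valid
for all $m$ were $2.7763$ and $2.5110$, even for unit weights. The analysis of
the deterministic algorithm is tight up to $0.0003$. Our proofs compare the list
schedule directly with an optimal parallel schedule by means of prices for
machine time.
\end{abstract}

{\small\textbf{Keywords:} Testing $\cdot$ Explorable Uncertainty $\cdot$
Parallel Machines $\cdot$ List Scheduling $\cdot$ Competitive Analysis}

\section{Introduction}
In \emph{scheduling with testing}, machine time can be spent on finding out
whether a job can be done faster than its known upper bound. A diagnosis may
shorten a repair, and an optimizer may speed up a program, but either may also
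be a waste of time~\cite{DEMM}. A scheduler has to decide which tests to run and
how to interleave them with the remaining work. On several machines there is a
further difficulty: a large job that is started late may run alone while the
other machines are idle. The known guarantees for parallel machines are
considerably weaker than those for one machine. This paper improves them for
both deterministic and randomized algorithms.

\subsection{Problem Description}
There are $m$ identical machines and $n$ jobs, all available at time zero.
Job~$j$ has a known weight $w_j>0$, testing time $t_j>0$, and upper bound
$u_j>0$, and a hidden processing time $p_j\in[0,u_j]$. It is either executed
untested in time $u_j$, or tested in time $t_j$ and then executed in time $p_j$.
The value $p_j$ becomes known when the test ends. A machine handles one test or
execution at a time, and neither can be interrupted. As in~\cite{BS,KLLWZ}, the
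setting is \emph{test-preemptive}: the execution of a tested job may start at
any time after its test, on any machine. The objective is $\sum_jw_jC_j$, where
$C_j$ is the completion time of job~$j$.

Let $ALG$ be the objective value of an algorithm and $OPT$ the optimal value
when all $p_j$ are known. The algorithm is $\rho$-\emph{competitive} if
$E[ALG]\le\rho\cdot OPT$ on every instance. For randomized algorithms, the
instance is fixed before the random choices are made.

We write $p_j^A\in\{u_j,t_j+p_j\}$ for the time that the algorithm spends on
job~$j$, and $p_j^*:=\min\{u_j,t_j+p_j\}$. By McNaughton's theorem~\cite{McN},
preemption does not reduce the minimum total weighted completion time on
identical machines when all jobs are available at time zero. We can therefore
fix an optimal schedule in which every job~$j$ occupies a single interval
$[S_j^*,C_j^*]$ of length~$p_j^*$. Throughout, $(z)_+:=\max\{z,0\}$.

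\subsection{Related Work}
D\"urr, Erlebach, Megow, and Mei{\ss}ner~\cite{DEMM} introduced the model for
one machine, unit weights, and unit testing times. They proved lower bounds of
$1.8546$ for deterministic and $1.6257$ for randomized algorithms. If, in
addition, all upper bounds are equal, the optimal asymptotic ratios are known
from the work of Rozho\v{n}~\cite{Roz}. Albers and Eckl~\cite{AE} allowed
arbitrary testing times and introduced the algorithm
$(\alpha,\beta)$-\textsc{SORT}. Liu, Liu, Wong, and Zhang~\cite{LLWZ} improved
their single-machine guarantees to $2.3166$ and, with randomization, $2.1523$.

For parallel machines and unit weights, Gong, Chen, and Hayashi~\cite{GCH}
obtained the ratios $3.2361$ and $2.8307$, and Krekelberg et al.~\cite{KLLWZ}
obtained $2.7763$ and $2.5110$. The work closest to ours is that of Buld and
Schulz~\cite{BS}, who proved the latter two bounds for arbitrary weights, with
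the dependence on $m$ shown in Table~\ref{tab:results}. They bound the mutual
delay of each pair of jobs on one machine and transfer the result to $m$
machines through the inequality of Eastman, Even, and Isaacs~\cite{EEI}. Our
analysis uses neither of these steps.

\begin{table}[htb]
\centering\small
\caption{Upper bounds for minimizing $\sum_jw_jC_j$ with testing on $m$
identical machines.}
\label{tab:results}
\vspace{2ex}
\begin{tabular}{c|ll|c}
Type of Algorithm & \multicolumn{2}{c|}{Buld and Schulz~\cite{BS}}
 & This work, all $m$\\ \hline
Deterministic & $2.3166$ for $m\le2$, & $2.7763-1.1582/m$ for $m\ge3$ & $2.25$\\
Randomized & $2.1523$ for $m\le3$, & $2.5110-1.0761/m$ for $m\ge4$ & $1.86$
\end{tabular}
\end{table}

Several of our tools come from elsewhere. Cutting an instance into layers of
equal priority is the first step in analyses of Smith's rule on parallel
machines~\cite{KK,Schw}; see~\cite{ASV,AC} for recent proofs of the
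Kawaguchi--Kyan bound. Prices for machine time are the usual dual variables of
time-indexed relaxations, as in dual fitting~\cite{AGK}. For \emph{obligatory}
tests on one machine, Dogeas, Erlebach, and Liang~\cite{DEL} went beyond
pairwise bounds, and Buld~\cite{Buld} obtained exact ratios of index rules by a
reduction to equal priorities. The factor $4/3$ for randomized testing of a
single job is from~\cite{AE,DEMM}, and a random order of tests is used
in~\cite{DEMM}. Our Lemma~\ref{lem:single}(a) obtains the factor $4/3$ for every
value of an outside option at once, in the spirit of the local approximations
that Scully and Doval~\cite{SD} use for Pandora's box problems.

We prove the following for the problem of the previous subsection, for
every~$m$:
\begin{itemize}
\item[] A deterministic $2.25$-competitive algorithm (Theorem~\ref{thm:det}),
whose competitive ratio is larger than $2.2497$ (Example~\ref{ex:tight}).
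\item[] A randomized $1.86$-competitive algorithm (Theorem~\ref{thm:rand}).
\end{itemize}

\subsection{Paper Outline}
Section~\ref{sec:prices} describes the schedules produced by index rules and
reduces competitiveness to one inequality per job. Section~\ref{sec:det} proves
this inequality for a deterministic rule. Section~\ref{sec:rand} proves it, in
expectation, for a rule with random indices.

\section{From List Schedules to Prices}\label{sec:prices}
Both algorithms are list scheduling rules. In Subsection~\ref{sub:index}, we
derive a recursion for their starting times. In Subsection~\ref{sub:layers}, we
introduce the prices.

\subsection{Preliminaries: Index Rules on Parallel Machines}\label{sub:index}
An \emph{index rule} processes each job in one or two \emph{blocks}. A block has
positive length and runs on one machine without interruption. A job has one
block if it is executed untested, or if the rule decides at the end of the test
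to execute it at once on the same machine. Otherwise the test is its first
block, and the execution is a second block that becomes available when the test
ends.

A block $B$ of job $j$ has a length $\ell_B$, an \emph{index} $q_B>0$, and a
\emph{density} $d_B:=w_j/q_B$. The index of a first block is chosen at time
zero, and a second block gets a larger index than the first. All these decisions
depend only on the job's own data and, possibly, its own random number. The
\emph{list} contains all blocks in order of non-increasing density, with ties
broken by job number. Whenever machines are free, they start the first available
blocks of the list that have not been started yet. Blocks that become available
at that very moment are included. This can be done online, because the densities
of the available blocks are known.

For a prefix $P$ of the list, let $c_j(P)$ be the time at which the last block
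of $j$ in $P$ ends, or zero if there is no such block. Define
\[
\theta(P):=\min\{T\ge0 : \text{fewer than $m$ jobs $j$ have } c_j(P)>T\}.
\]
This value does not decrease when $P$ grows.

\begin{lemma}\label{lem:list}
During $[0,\theta(P))$, all machines process blocks of $P$. If the block $B$
that follows $P$ in the list belongs to job $j$, then it starts at time
$\max\{\theta(P),c_j(P)\}$.
\end{lemma}
\begin{proof}
Let $T_0$ be the first time at which fewer than $m$ machines process blocks of
$P$. Some machine is free at $T_0$ and does not take a block of $P$, so no
available block of $P$ is left waiting. Hence every job $i$ with $c_i(P)>T_0$ is
running a block of $P$ at $T_0$, and there are fewer than $m$ such jobs. At any
earlier time, $m$ different jobs run blocks of $P$. Thus $T_0=\theta(P)$, which
proves the first claim.

It follows that $B$ cannot start before $\max\{T_0,c_j(P)\}$. If
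$c_j(P)\le T_0$, then $B$ is available at $T_0$ and a machine is left for it.
After $T_0$, a block of $P\cup\{B\}$ becomes available only when its test ends,
and this frees a machine. These blocks have priority over all others, so each of
them starts at once. This covers the case $c_j(P)>T_0$.
\end{proof}

In list scheduling with precedence constraints, a small change can have a large
effect. The recursion of Lemma~\ref{lem:list} limits the effect of a single job.

\begin{lemma}\label{lem:delete}
Fix a job $j$, and let $\ell$ be the total length of its blocks in $P$. Let
$\theta^0(P)$ be the value of $\theta$ for the other blocks of $P$ in the
schedule of the instance without $j$. Then $\theta(P)\le\theta^0(P)+\ell$, with
equality if $\ell=0$.
\end{lemma}
\begin{proof}
If $\ell=0$, Lemma~\ref{lem:list} gives the same recursion for both instances.
In general, define $c_i^0(P)$ like $\theta^0(P)$. We show by induction on $P$
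that
\[
c_i(P)\le c_i^0(P)+\ell\quad(i\ne j),\qquad c_j(P)\le\theta^0(P)+\ell .
\]
These inequalities imply the claim for $P$, since $c_i(P)>\theta^0(P)+\ell$ is
then possible only for the fewer than $m$ jobs with $c_i^0(P)>\theta^0(P)$. If
the next block belongs to $i\ne j$, it starts no later than
$\max\{\theta^0(P),c_i^0(P)\}+\ell$, that is, at most $\ell$ later than without
$j$. If it belongs to $j$, it starts no later than $\theta^0(P)+\ell$, and its
length is added to $\ell$. In both cases the inequalities are preserved.
\end{proof}

\subsection{Layers and Prices}\label{sub:layers}
For $d>0$, \emph{layer} $d$ is the prefix consisting of all blocks of density at
least $d$. Let $\tau(d)$ be its value of $\theta$. This is a non-increasing step
function that vanishes for large $d$. Lemma~\ref{lem:list} has the following
consequences.
\begin{itemize}
\item[(L1)] Before time $\tau(d)$, all machines are busy with blocks of
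layer~$d$.
\item[(L2)] A block of layer $d$ starts no later than $\tau(d)$, unless it is a
second block that starts exactly when its test ends.
\end{itemize}

In each layer, jobs pay for the machine time they use in the algorithm's
schedule. They get a refund for the machine time they use in a \emph{reference
schedule}, which assigns an interval $R_j$ to every job such that at most $m$
intervals overlap at any time. A \emph{price system} consists of functions
$H_\tau:[0,\tau]\to\mathbb R_{\ge0}$ and
$\lambda_\tau:[0,\infty)\to\mathbb R_{\ge0}$, for $\tau\ge0$, with
\begin{equation}\label{eq:budget}
\int_0^\infty\lambda_\tau(T)\dd T\le\int_0^\tau H_\tau(T)\dd T .
\end{equation}
Let $I_j$ be the set of times at which the algorithm works on job $j$. The
\emph{net payment} of $j$ in layer $d$ is
\[
N_j(d):=\int_{I_j\cap[0,\tau(d)]}H_{\tau(d)}(T)\dd T
 -\int_{R_j}\lambda_{\tau(d)}(T)\dd T .
\]
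By (L1), $N_j(d)\le0$ if $j$ has no block in layer $d$.

\begin{lemma}\label{lem:prices}
For every price system and every reference schedule,
\[
ALG\le\sum_j\Big(w_jC_j+\int_0^\infty N_j(d)\dd d\Big).
\]
\end{lemma}
\begin{proof}
By (L1), the payments in layer $d$ add up to $m\int H_{\tau(d)}$. The refunds
add up to at most $m\int\lambda_{\tau(d)}$. So $\sum_jN_j(d)\ge0$ for every $d$
by~\eqref{eq:budget}.
\end{proof}

\section{A Deterministic Algorithm for $\sum w_jC_j$}\label{sec:det}
Algorithm~\ref{alg:det} is a variant of the weighted
$(\alpha,\beta)$-\textsc{SORT} algorithm~\cite{AE,BS} with $\alpha=1.6$ and
$\beta=2$, in which untested executions have their own scaling factor. We choose
prices in Subsection~\ref{sub:detprices}, prove the upper bound in
Subsection~\ref{sub:detratio}, and show in Subsection~\ref{sub:tight} that it is
almost attained.

\begin{algorithm}[htb]
\caption{\textsc{Scaled SORT}}\label{alg:det}
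\KwIn{$n$ jobs and $m$ identical machines.}
\KwOut{A test-preemptive schedule.}
\ForEach{job $j$}{
 \lIf{$u_j\ge1.6\,t_j$}{make its test available with index $t_j$}
 \lElse{make its untested execution available with index $u_j/2.6$}}
Schedule by density as in Subsection~\ref{sub:index}. When the test of a job $j$
ends:\\
\lIf{$p_j\le2t_j$}{execute $j$ at once on the same machine}
\lElse{make its execution available with index $p_j/2$}
\end{algorithm}

\subsection{The Price System}\label{sub:detprices}
Let $\rho:=2.25$. The reference schedule is the optimal schedule. For
$\tau\ge0$, put $\delta:=\tau/2.25$ and, omitting the subscript $\tau$,
\begin{align*}
H(T)&:=\min\Big\{\delta,\ \frac{3.125\delta-T}{2.6},\
 \frac{2.6\delta-T}{2},\ 2.25\delta-T\Big\},\\
\lambda(T)&:=\max\Big\{2.25\delta-\rho T,\ \frac{3.125\delta-\rho T}{1.6},\
 \frac{3.6\delta-\rho T}{2},\ 0\Big\}.
\end{align*}

\begin{lemma}\label{lem:system}
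These functions form a price system. On their respective domains,
\begin{equation}\label{eq:lines}
zH(T)+T\le\gamma\delta\qquad\text{and}\qquad
y\lambda(T)+\rho T\ge\gamma\delta
\end{equation}
for every convex combination $(z,y,\gamma)$ of the triples
\begin{equation}\label{eq:triples}
(1,\ 1,\ 2.25),\qquad(2.6,\ 1.6,\ 3.125),\qquad(3,\ 2,\ 3.6).
\end{equation}
\end{lemma}
\begin{proof}
Both integrals in~\eqref{eq:budget} are proportional to $\delta^2$, so let
$\delta=1$. The graphs are piecewise linear with vertices
\begin{align*}
H:&\quad(0,1),\ (0.525,1),\ (0.85,0.875),\ (1.9,0.35),\ (2.25,0),\\
\lambda:&\quad(0,\tfrac94),\ (\tfrac{19}{54},\tfrac{35}{24}),\
 (\tfrac{49}{90},\tfrac{19}{16}),\ (\tfrac85,0).
\end{align*}
Adding up trapezoids gives $\int H=1.5340625$ and $\int\lambda=1.53391\ldots$
For the three triples, the inequalities~\eqref{eq:lines} are part of the
definitions, except for $3H+T\le3.6\delta$. This one is the sum of $H\le\delta$
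and $2H+T\le2.6\delta$. Both inequalities are linear in $(z,y,\gamma)$.
\end{proof}

The next lemma estimates the payment and the refund. A job of weight $w$ whose
last block has index $q$ is completely contained in the layers $d\le w/q$. We
will therefore count $q$ times its completion time in each of these layers.

\begin{lemma}\label{lem:sides}
Let $q,z,y,\rho'>0$.
\begin{enumerate}
\item[(a)] If $zH(T)+T\le\gamma\delta$ on $[0,\tau]$, $\ell=zq$, and
$0\le S\le\tau$, then
\[
q(S+\ell)+\int_S^{\min\{S+\ell,\tau\}}H(T)\dd T
 \le q\max\{\gamma\delta+\ell/2,\ \tau+\ell\}.
\]
\item[(b)] If $y\lambda(T)+\rho'T\ge\gamma\delta$ on $[0,\infty)$, $x=yq$,
$S^*\ge0$, and $\eta\in[0,1]$, then
\[
\rho'q(S^*+x)+\int_{S^*}^{S^*+x}\lambda(T)\dd T
 \ge q\big(\eta\gamma\delta+\rho'x(1-\eta^2/2)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Replace $H(T)$ by its upper bound $(\gamma\delta-T)/z$. The resulting
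expression equals $q(\gamma\delta+\ell/2)$ for all real $S\le\tau-\ell$. It is
convex in $S$ on $[\tau-\ell,\tau]$ and equals $q(\tau+\ell)$ at $S=\tau$.

(b) The integral is at least
$\int_{S^*}^{S^*+\eta x}(\gamma\delta-\rho'T)/y\dd T
=q\eta(\gamma\delta-\rho'S^*-\rho'\eta x/2)$. Add $\rho'q(S^*+x)$ and drop the
non-negative term $\rho'q(1-\eta)S^*$.
\end{proof}

\subsection{The Competitive Ratio}\label{sub:detratio}
We consider one job at a time and omit its subscript.

\begin{lemma}\label{lem:one}
If the job has one block, then $wC+\int_0^\infty N(d)\dd d\le\rho\,wC^*$.
\end{lemma}
\begin{proof}
Let the block have index $q$ and length $zq$. Then $1\le z\le3$. Let
$(z,y,\gamma)$ be the point with this first coordinate on the polygonal path
through the triples~\eqref{eq:triples}. We have $y\le\min\{z,1.6\}$ for
$z\le2.6$ and $y=z-1$ for $z\ge2.6$. This implies $p^*\ge yq$. Indeed, a tested
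job has $q=t$, $p^*\ge\min\{z,1.6\}\,t$, and $p^*\ge p=(z-1)t$. An untested job
has $z=2.6$ and $p^*\ge\min\{t,u\}\ge u/1.6>1.6q$.

Fix a layer $d\le w/q$, let $\tau=\tau(d)$, and put
$\Phi(x):=\rho q(S^*+x)+\int_{S^*}^{S^*+x}\lambda(T)\dd T$. This function is
increasing and concave, because $\lambda$ is non-negative and non-increasing. We
claim that
\begin{equation}\label{eq:phi}
\Phi(yq)\ge q\max\{\gamma\delta+zq/2,\ \tau+zq\}.
\end{equation}
The left-hand side is concave and the right-hand side is convex in
$(z,y,\gamma)$, so it suffices to check the three triples. For the first term of
the maximum, use Lemma~\ref{lem:sides}(b) with $\rho'=\rho$ and $\eta=1$, and
note that $\rho y\ge z$. For the second term, take $\eta=2.25/\gamma$, that is,
$\eta=1$, $0.72$, and $0.625$. Then $\eta\gamma\delta=\tau$, and
$\rho y(1-\eta^2/2)$ is at least $1.125$, $2.66$, and $3.62$, respectively. Each
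value exceeds $z$, which proves~\eqref{eq:phi}.

By (L2), Lemma~\ref{lem:sides}(a) applies to the block. Together
with~\eqref{eq:phi} and $\Phi(yq)\le\Phi(p^*)$, it gives
$qC+N(d)\le\rho qC^*$. Integrate over $0<d\le w/q$, and use $N(d)\le0$ for
larger $d$.
\end{proof}

\begin{lemma}\label{lem:two}
If the job has two blocks, then $wC+\int_0^\infty N(d)\dd d\le\rho\,wC^*$.
\end{lemma}
\begin{proof}
Here $p^*\ge p>2t$. Put $q:=p/2$, $\nu:=t/q\in(0,1)$, and
$\rho':=(13+5\nu)/8\le\rho$. For $d>w/t$ we have $N(d)\le0$.

For $w/q<d\le w/t$, only the test is in the layer, so the payment is at most
$t\delta$. Since $\lambda(T)\ge\frac98(1.6\delta-T)_+$, the refund is at least
\[
\tfrac98p^*(1.6\delta-C^*)_+\ge\tfrac58t(1.6\delta-C^*)=t\delta-\tfrac58tC^*.
\]
The integral of $N$ over these layers is thus at most
$\frac58(1-\nu)wC^*=(\rho-\rho')wC^*$. It remains to show that
\begin{equation}\label{eq:main}
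qC+N(d)\le\rho'qC^*\qquad\text{for }d\le w/q.
\end{equation}

We first bound $qC$ plus the payment by
\begin{equation}\label{eq:three}
q\max\big\{(2.6+\nu)\delta+p/2,\ \ (2.25+\nu)\delta+p,\ \
 2.25\delta+(1+\nu/2)p\big\}.
\end{equation}
If the execution starts by time $\tau$, apply Lemma~\ref{lem:sides}(a) to it
with $z=2$ and $\gamma=2.6$, and add $t\delta=q\nu\delta$ for the test. This
gives the first two terms. Otherwise, by (L2), the test starts at $\tau-s$ for
some $s\in[0,t]$ and the execution follows without a gap. The quantity is then
at most $q(\tau-s+t+p)+s\delta$. This is linear in $s$, and its values at $s=t$
and $s=0$ give the last two terms.

Since $p\le p^*$, inequality~\eqref{eq:main} follows if~\eqref{eq:three} is at
most $\rho'q(S^*+p)+\int_{S^*}^{S^*+p}\lambda(T)\dd T$. For fixed $p$, $S^*$,
and $\delta$, these are three inequalities that are affine in $\nu$. So we only
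need to check $\nu=0$ and $\nu=1$. We have
$2\lambda(T)\ge\rho'(1.6\delta-T)$, so Lemma~\ref{lem:sides}(b) applies with
$y=2$ and $\gamma=1.6\rho'=2.6+\nu$. It yields the following lower bounds, after
division by~$q$.
\begin{center}
\begin{tabular}{c|c|l|l}
$\nu$ & $\eta$ & Lower bound & Terms of \eqref{eq:three} covered\\ \hline
$0$ & $1$ & $2.6\delta+0.8125p$ & first\\
$0$ & $7/8$ & $2.275\delta+1.002p$ & second and third\\
$1$ & $1$ & $3.6\delta+1.125p$ & first and second\\
$1$ & $5/8$ & $2.25\delta+1.81p$ & third
\end{tabular}
\end{center}
This proves~\eqref{eq:main}, and integrating it over $0<d\le w/q$ completes the
proof.
\end{proof}

\begin{theorem}\label{thm:det}
For every number of identical machines, \textsc{Scaled SORT} is
$2.25$-competitive for minimizing $\sum_jw_jC_j$ in the test-preemptive setting.
\end{theorem}
\begin{proof}
Insert Lemmas~\ref{lem:one} and~\ref{lem:two} into Lemma~\ref{lem:prices}.
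\end{proof}

\subsection{A Lower Bound for \textsc{Scaled SORT}}\label{sub:tight}
The following example adds a third job type to the two-type instances that are
used for obligatory testing in~\cite{Buld,DEL}.

\begin{example}\label{ex:tight}
Fix $m$ and a small $\varepsilon>0$. All weights are one. There are $21k$ jobs
with $(t,u,p)=(1-2\varepsilon,2,2)$, $5k$ jobs with $(1-\varepsilon,1.6,1.6)$,
and $14k$ jobs with $(1+\varepsilon,2,0)$. The algorithm tests all jobs. Its
list consists of the tests of the first type, the jobs of the second type, the
executions of the first type, and the jobs of the third type. Every block starts
at the total length of its predecessors divided by $m$, up to $O(1)$. As
$k\to\infty$ and $\varepsilon\to0$,
\[
m\cdot ALG/k^2\to21\cdot40+13\cdot37.5+42\cdot24.5+14\cdot7=2454.5 .
\]
An offline schedule can process the three types in reverse order and test only
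the third. Its corresponding limit is $14\cdot33+8\cdot23.5+42\cdot10.5=1091$.
So for every $m$, the competitive ratio of \textsc{Scaled SORT} is at least
$2454.5/1091>2.2497$.
\end{example}

\section{A Randomized Algorithm for $\sum w_jC_j$}\label{sec:rand}
In Algorithm~\ref{alg:rand}, one random number per job determines both whether
the job is tested and how early. Subsection~\ref{sub:single} collects properties
of this random choice. Subsection~\ref{sub:layer} bounds the net payment in a
layer for every outcome, and Subsection~\ref{sub:randratio} takes expectations.

\begin{algorithm}[htb]
\caption{\textsc{Random-Index SORT}}\label{alg:rand}
\KwIn{$n$ jobs and $m$ identical machines.}
\KwOut{A test-preemptive schedule.}
\ForEach{job $j$}{
 Draw $U_j$ independently and uniformly from $[0,3]$, and set
 $\xi_j:=\max\{1,U_j\}$\;
 \lIf{$\xi_jt_j<u_j$}{make its test available with index $\xi_jt_j$}
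 \lElse{make its untested execution available with index $u_j$}}
Schedule by density as in Subsection~\ref{sub:index}. When the test of a job $j$
ends:\\
\lIf{$p_j\le\xi_jt_j$}{execute $j$ at once on the same machine}
\lElse{make its execution available with index $p_j$}
\end{algorithm}

We use the price system
\[
H_\tau(T):=\tfrac98\tau-T,\qquad\lambda_\tau(T):=\tfrac54(\tau-T)_+ ,
\]
for which both sides of~\eqref{eq:budget} equal $\frac58\tau^2$. The reference
schedule is random. Call job $j$ \emph{short} if $p_j\le t_j<u_j$. A short job
always has one block. Let $q_j$ be the index of the last block of $j$, and
define the \emph{padded length}
\[
\bar p_j:=\begin{cases}
\max\{p_j^A,\ (2U_j-3)t_j\}&\text{if $j$ is short and tested,}\\
\max\{p_j^A,\ q_j\}&\text{otherwise.}
\end{cases}
\]
For an untested job this is $u_j$. The reference schedule has the machine
assignment and job order of the optimal schedule and no idle time, and it gives
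job $j$ an interval $R_j=[\mu_j,\mu_j+0.9\,\bar p_j]$. Note that $\mu_j$ does
not depend on $U_j$.

Our goal is to show for every job that
\begin{equation}\label{eq:goal}
E\Big[w_jC_j+\int_0^\infty N_j(d)\dd d\Big]\le1.86\,w_jC_j^* .
\end{equation}
We fix $j$ and omit its subscript. Inequality~\eqref{eq:goal} is invariant under
scaling all times and under scaling all weights, so we assume $t=w=1$. We write
$\sigma:=1+p$ and $x:=p^*=\min\{u,\sigma\}$. Until the proof of
Theorem~\ref{thm:rand}, the random numbers of all other jobs are fixed and
expectations are taken over $U$ alone.

\subsection{Testing a Single Job}\label{sub:single}
\begin{lemma}\label{lem:single}
The following hold, where sums range over the blocks of the job.
\begin{enumerate}
\item[(a)] For $s>0$ and $Q=(0,s]$ or $Q=(0,s)$,
\[
E\Big[s\cdot\one[q\notin Q]+\sum_{B:\,q_B\in Q}\ell_B\Big]
 \le\tfrac43\min\{s,x\}.
\]
\item[(b)] $E[p^A]\le\frac43+p$ and $E[p^A]\le E[\bar p]\le\frac43x$.
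\item[(c)] $E\big[\sum_B\ell_B/q_B\big]\le1.7$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) It suffices to consider $Q=(0,s]$, since the other case is a limit from the
left. Put $z:=\min\{s,u\}$. If $u\le1$ or $s<1$, the random variable equals
$z=\min\{s,x\}$. Otherwise it equals $1+\min\{p,s\}$ if $U<z$, and $z$ if $U>z$.
As $\min\{p,s\}\le z$, its expectation is at most $z+\Pr[U<z]\le\frac43z$. The
expectation is also at most $1+p$ if $z\ge3$, and at most
$p+(4z-z^2)/3\le p+\frac43$ if $z\le3$. Hence it is at most
$\frac43\min\{z,\sigma\}$.

(b) Letting $s\to\infty$ in the proof of (a) gives $E[p^A]\le\frac43+p$ and
$E[p^A]\le\frac43x$. The padded length can differ from $p^A$ in only two cases,
and $x=\sigma$ in both.

In the first case, the job is short and $u>2$. Put $b:=\max\{1,2U-3\}$. On
$\{U<u\}$ we have $\bar p\le p+b$. If $u<3$, then on $\{U\ge u\}$ we have
\begin{equation}\label{eq:mean}
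\bar p=u=E[b\mid U\ge u].
\end{equation}
Thus $E[\bar p]\le p+E[b]=p+\frac43\le\frac43x$.

In the second case, $p>1$ and $u>\sigma$. Then $\bar p\le p^A+(U-2)_+$, so
$E[\bar p]\le\frac43+p+\frac16\le\frac43\sigma$.

(c) In every outcome the sum is at most $1+1/\xi$, and
$E[1/\xi]=(1+\ln3)/3<0.7$.
\end{proof}

\subsection{The Net Payment in One Layer}\label{sub:layer}
The function $\tau$ depends on $U$, so we relate it to the schedule without our
job. Let $\tau^0(d)$ be the value of $\theta^0$ for those blocks of other jobs
that would precede a block of our job with density $d$. The function $\tau^0$ is
non-increasing, vanishes for large $d$, and does not depend on $U$. For all but
finitely many $d$, it is the value of $\theta^0$ for layer $d$. We disregard the
exceptional layers, since they do not affect any integral.

For a block $B$ of the job, let $W_B$ be the total time for which the job has
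waited before $B$ starts. Let $W$ be this value for the last block, so that
$C=W+p^A$. By Lemmas~\ref{lem:list} and~\ref{lem:delete},
\begin{equation}\label{eq:wait}
W_B=\tau^0(d_B)\ \text{ for a first block},\qquad
W_B\le\tau^0(d_B)\ \text{ for a second block}.
\end{equation}
For the second statement, note that both the end of the test and the value of
$\theta$ for the prefix before $B$ are at most $\tau^0(d_B)+1$.

Let $\ell(d)$ be the total length of the job's blocks in layer $d$. Define
\[
h(d):=\begin{cases}\mu&\text{if }d\le1/x,\\
\min\{\tau^0(d),\mu\}&\text{if }d>1/x,\end{cases}
\qquad
\Gamma(v):=\int_0^v\min\{\tfrac54T,\bar p\}\dd T
 =\max_{0\le g\le\bar p}\big(gv-\tfrac25g^2\big),
\]
and
\[
Z(d):=\begin{cases}
\Gamma\big((\min\{\tau^0(d),W\}-\mu)_+\big)&\text{if the job has one block,}\\
p\,(W-\mu)_+-\frac25p^2&\text{if it has two blocks and }d\le1/p,\\
0&\text{if it has two blocks and }d>1/p.
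\end{cases}
\]
The term $Z$ will pay for the waiting time in excess of $\mu$.

\begin{lemma}\label{lem:layer}
In every outcome,
\[
N(d)\le\frac{\mu\,\ell(d)}8+\sum_{B:\,d_B\ge d}\ell_B\big(h(d)-W_B\big)_+
+\Big(\frac1{160}+\frac{\one[d>1/x]}2\Big)\ell(d)^2-Z(d).
\]
\end{lemma}
\begin{proof}
Write $\tau=\tau(d)$ and $\ell=\ell(d)$. All sums range over the job's blocks in
layer $d$. Let $y\le\ell$ be the time spent on the job before $\tau$, and put
$a:=\tau-y$.

By (L2), all waiting for blocks of the layer takes place before $\tau$. So
$W_B\le a$ for these blocks, with equality if $B$ is unfinished at time $\tau$.
Moreover, $a\le\tau^0(d)$. This follows from Lemma~\ref{lem:delete} if $y=\ell$.
If $y<\ell$, some block $B$ of the layer is unfinished, and
$a=W_B\le\tau^0(d_B)\le\tau^0(d)$. Finally, for a job with one block,
\begin{equation}\label{eq:min}
\min\{\tau^0(d),W\}=\min\{a,W\}.
\end{equation}
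Indeed, both sides equal $W$ if the block is in the layer, and $a=\tau^0(d)$
otherwise.

The point at position $z\in[0,y]$ of the job's work, if it belongs to block $B$,
is processed at time $W_B+z$. The payment is therefore
\[
\tfrac18\tau y+\tfrac12y^2+\sum\ell_B(a-W_B).
\]
Let $g\in[0,\bar p]$ and $f:=g+y/8$. Then $\frac45f\le0.9\,\bar p$. Integrating
$\frac54(\tau-T)$ over $[\mu,\mu+\frac45f]$ shows that the refund is at least
$f(\tau-\mu)-\frac25f^2$. We subtract, substitute $\tau=a+y$, and obtain for
every $g\in[0,\bar p]$
\begin{equation}\label{eq:star}
N(d)\le\tfrac18\mu y+\sum\ell_B(a-W_B)+g(\mu-a)
 +\tfrac25\big(\tfrac98y-g\big)^2 .
\end{equation}

\emph{Case 1: $a<\mu$.} Here $Z(d)\le0$, by~\eqref{eq:min} and $W_B\le a$. If
$d\le1/x$, choose $g=y$. The two middle terms of~\eqref{eq:star} add up to at
most $\sum\ell_B(\mu-W_B)$, and the last term is $y^2/160$. If $d>1/x$, choose
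$g=0$. Then $a\le h(d)$, and the last term is $81y^2/160$. Both choices give the
claim.

\emph{Case 2: $a\ge\mu$.} Here $h(d)=\mu$. Let $n(v)$ be the total length of the
job's blocks in the layer with $W_B<v$. For $v\le a$ these blocks are finished
at time $\tau$, so $n(v)\le y$. We rewrite~\eqref{eq:star} as
\[
N(d)\le\tfrac18\mu y+\sum\ell_B(\mu-W_B)_++D(g),\qquad
D(g):=\int_\mu^a\big(n(v)-g\big)\dd v+\tfrac25\big(\tfrac98y-g\big)^2 .
\]
It suffices to find $g\in[0,\bar p]$ with $D(g)\le\ell^2/160-Z(d)$.

Suppose that the job has one block. Put $v_0:=(\min\{a,W\}-\mu)_+$,
$g_0:=\min\{\frac54v_0,\bar p\}$, and $g:=\max\{y,g_0\}$. By~\eqref{eq:min},
$Z(d)=\Gamma(v_0)=g_0v_0-\frac25g_0^2$. Since $n$ vanishes on $[0,W]$, the
integral in $D(g)$ is at most $-gv_0$. If $g_0\ge y$, then
$|\frac98y-g_0|\le g_0$, and so $D(g)\le-Z(d)$. If $g_0<y$, then
$D(g)\le-yv_0+y^2/160\le-Z(d)+y^2/160$.

Suppose that the job has two blocks, so that $p>1$. For $d>1/p$, choose $g=y$.
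For $d\le1/p$, we have $W\le a$. If $y<1$, then $n$ vanishes on $[0,a]$, and we
choose $g=p$. If $y\ge1$, we choose $g=1+p$ and use $n\le1$ on $[0,W]$. For both
choices, the integral is at most $-p(W-\mu)_+$ and $|\frac98y-g|\le p$. Hence
$D(g)\le-Z(d)$.
\end{proof}

Integrating Lemma~\ref{lem:layer} over $d$ and adding $C=W+p^A$ gives
\begin{equation}\label{eq:split}
C+\int_0^\infty N(d)\dd d\le\frac\mu8\sum_B\frac{\ell_B}{q_B}+F
 +\Big(p^A+G+\frac{X_1}{160}+\frac{X_2}2\Big),
\end{equation}
where
\begin{align*}
F&:=\min\{W,\mu\}+\sum_B\ell_B\int_0^{d_B}\big(h(d)-W_B\big)_+\dd d,
 &X_1&:=\int_0^\infty\ell(d)^2\dd d,\\
G&:=(W-\mu)_+-\int_0^\infty Z(d)\dd d,
 &X_2&:=\int_{1/x}^\infty\ell(d)^2\dd d.
\end{align*}

\subsection{The Competitive Ratio}\label{sub:randratio}
We bound the first two terms of~\eqref{eq:split} in terms of $\mu$, and the
bracket in terms of $x$. For $T\ge0$, let $Q_T:=\{q'>0:\tau^0(1/q')\le T\}$ and
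$s_T:=\sup Q_T\in(0,\infty]$. Then $Q_T$ is $(0,s_T)$ or $(0,s_T]$, and the set
$\{d:\tau^0(d)>T\}$ has measure $1/s_T$. None of these objects depends on~$U$.

\begin{lemma}\label{lem:early}
$E[F]\le\frac43\mu$.
\end{lemma}
\begin{proof}
A second block $B$ has $\ell_Bd_B=1$ and $W_B=W$. By~\eqref{eq:wait},
$(h(d)-W)_+=h(d)-\min\{W,\mu\}$ for $d\le d_B$. So $W$ cancels in $F$, and $F$
does not change if we replace $W$ by $\tau^0(d_B)$. We may thus compute $F$ as
if $W_B=\tau^0(d_B)$ for all blocks. For $T<\mu$, the set $\{d:h(d)>T\}$ has
measure $1/\min\{s_T,x\}$. Therefore
\[
F\le\int_0^\mu\Big(\one[q\notin Q_T]
 +\frac1{\min\{s_T,x\}}\sum_{B:\,q_B\in Q_T}\ell_B\Big)\dd T .
\]
The integrand has expectation at most $\frac43$, by Lemma~\ref{lem:single}(a) if
$s_T<\infty$ and by Lemma~\ref{lem:single}(b) otherwise.
\end{proof}

\begin{lemma}\label{lem:late}
If the job is short, then $E[G]\le0.5128$. Otherwise $G\le\frac25q$ in every
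outcome.
\end{lemma}
\begin{proof}
If the job is not short, then $\bar p\ge q$. Hence
$Z(d)\ge q(W-\mu)_+-\frac25q^2$ for $d\le1/q$, and $Z(d)\ge0$ for larger $d$.
This gives $G\le\frac25q$.

Now let the job be short. Then $q=\min\{\xi,u\}\ge1$, $\bar p\ge1$, and
$W=\tau^0(1/q)$. Using the integral form of $\Gamma$ and exchanging the order of
integration, we get
\[
G=\int_\mu^\infty\one[q\notin Q_T]
 \Big(1-\frac{\min\{\frac54(T-\mu),\bar p\}}{s_T}\Big)\dd T .
\]
Fix $T$, and write $s=s_T$ and $v=\frac54(T-\mu)$. We claim that the integrand
has expectation at most
\[
\psi(v):=\begin{cases}
\max\big\{1-v,\ (1-\sqrt{v/3})^2\big\}&\text{if }v\le1,\\[2pt]
\frac{2-\sqrt3}6\,(3-v)_+^2&\text{if }v>1.
\end{cases}
\]
This is clear if the event $q\notin Q_T$ has probability zero. If it has
probability one, then $s\le1$ and the expectation is at most $(1-v)_+$. In all
other cases, $1\le s\le\min\{u,3\}$ and the event equals $\{U>s\}$ up to a null
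set. For $v\le1$, the expectation is then
$(1-s/3)(1-v/s)\le(1-\sqrt{v/3})^2$.

For $v>1$, put $z:=(3-v)_+/2\in[0,1]$. We show that
\begin{equation}\label{eq:M}
M:=3E\big[\one[U>s](s-\min\{v,\bar p\})\big]
 \le\max\{0,\ z^2-(2-s)_+^2\}.
\end{equation}
Suppose first that $u\ge2$. Replacing $\bar p$ by $b=\max\{1,2U-3\}$ does not
decrease $M$. On $\{U<u\}$ this holds because $\bar p\ge b$, and on $\{U\ge u\}$
it follows from~\eqref{eq:mean}, which is also valid for $u=2$, and Jensen's
inequality. Since $E[2U-3\mid U>s]=s$, we obtain
\[
M\le\int_s^3\big(2U-3-\min\{v,b\}\big)\dd U\le z^2-(2-s)_+^2 .
\]
Here the last integrand equals $2U-4$ for $U<2$ and $(2U-3-v)_+$ for $U\ge2$.
Suppose next that $u<2$. Then
\[
M\le(u-s)(s-1)+(3-u)(s-\min\{v,u\}).
\]
For $v\ge u$, the right-hand side equals $(u-s)(s+u-4)\le0$. For $v<u$, it is
increasing in $u$, and at $u=2$ it equals $2-v-(2-s)^2\le z^2-(2-s)^2$. This
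proves~\eqref{eq:M}.

The expectation in question is $M/(3s)$. For all $s>0$,
\[
\frac{z^2-(2-s)_+^2}{s}\le4-2\sqrt{4-z^2}\le(4-2\sqrt3)z^2 .
\]
The first step is the inequality of arithmetic and geometric means for $s\le2$,
and the left-hand side is non-increasing for $s\ge2$. The second step is
convexity in $z^2\in[0,1]$. This proves the claim.

The two terms that define $\psi$ on $[0,1]$ cross at $v=3/4$. Integration gives
\[
E[G]\le\frac45\int_0^3\psi(v)\dd v
 =\frac45\cdot\frac{157-64\sqrt3}{72}<0.5128.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rest}
$E\big[p^A+G+X_1/160+X_2/2\big]\le1.86\,x$.
\end{lemma}
\begin{proof}
Denote the expectation by $K$. For $d>1/x$, we can have $\ell(d)>0$ only if the
job is tested and $\xi\le1/d$. This has probability at most $1/(3d)$ for
$d\le1$, and probability zero for $d>1$.

\emph{Case 1: $u\le1$.} The job is never tested, $p^A=q=X_1=x$, and $X_2=0$. So
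$K\le(1+\frac25+\frac1{160})x$.

\emph{Case 2: the job is short.} Then $1\le x\le\sigma\le2$. We have
$E[p^A]\le x+\frac13$. For $x=\sigma$ this is Lemma~\ref{lem:single}(b), and for
$x=u$ it follows from $E[p^A]\le u+u(2-u)/3$.

If the job is untested, then $X_1=p^A$. If it is tested, then
$X_1\le\sigma^2\le p^A+2p$. The product of $2p$ and the testing probability is
at most $2(x-1)$ if $x=\sigma$, and at most $\frac23x$ if $x=u$. In both cases
it is at most $\frac23+2(x-1)$, so $E[X_1]\le2+3(x-1)$. Also,
$E[X_2]\le\frac13\sigma^2\ln x\le\frac43(x-1)$. With Lemma~\ref{lem:late},
\[
K\le\Big(\frac43+0.5128+\frac2{160}\Big)
 +\Big(1+\frac3{160}+\frac23\Big)(x-1)\le1.86\,x .
\]

\emph{Case 3: $p>1$.} Write $x=p+\vartheta$ with $\vartheta\in[0,1]$. In every
outcome, $X_1\le2p^A$. With one block, this holds because $X_1=(p^A)^2/q$ and
$p^A\le2q$. With two blocks, $X_1=p+2+1/\xi\le2\sigma$. Thus
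$E[X_1]/160\le x/60$ by Lemma~\ref{lem:single}(b). Next, $\ell(d)\le\sigma$ for
all $d$, and $\ell(d)\le1$ for $d>1/p$. Using $\ln p\le0.42p$, we get
\[
\frac{E[X_2]}2\le\frac{\ln p+\sigma^2\ln(x/p)}6
 \le0.07p+\frac{\sigma^2\vartheta}{6p}.
\]

If $x=u$, then $q\le x$ and $E[p^A]\le x+x(1-\vartheta)/3$. Since
$\frac43+\frac25+\frac1{60}=1.75$ and $\sigma^2/(2p)\le p+1$,
\[
K\le1.75x+0.07p+\frac\vartheta3\Big(\frac{\sigma^2}{2p}-x\Big)
 \le1.75x+0.07p+\frac{\vartheta(1-\vartheta)}3\le1.86\,x .
\]
The last step uses
$\vartheta(1-\vartheta)/3\le0.11\vartheta+0.04\le0.11\vartheta+0.04p$.

If $x=\sigma<u$, then $E[p^A]=x+(1-u/3)_+(u-x)\le x+\frac1{12}$, because $x>2$.
Moreover, $q\le\max\{p,\xi\}\le x+(U-2)_+$, so $E[q]\le x+\frac16$. Since
$\sigma^2/(6p)\le x/3$,
\[
K\le1.75x+\frac1{12}+\frac1{15}+0.07p\le1.75x+0.11(p+1)=1.86\,x.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rand}
For every number of identical machines, \textsc{Random-Index SORT} is
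$1.86$-competitive against an oblivious adversary for minimizing $\sum_jw_jC_j$
in the test-preemptive setting.
\end{theorem}
\begin{proof}
Condition on the random numbers of the other jobs. By
Lemmas~\ref{lem:single}(c), \ref{lem:early}, and~\ref{lem:rest}, the right-hand
side of~\eqref{eq:split} has expectation at most
$(\frac{1.7}8+\frac43)\mu+1.86x$. Now take the expectation over the other jobs.
Applying Lemma~\ref{lem:single}(b) to the predecessors of our job on its machine
in the optimal schedule gives $E[\mu]\le0.9\cdot\frac43S^*=1.2S^*$. Hence
\[
E\Big[C+\int_0^\infty N(d)\dd d\Big]\le1.855\,S^*+1.86\,x\le1.86\,C^* ,
\]
which is~\eqref{eq:goal}. Lemma~\ref{lem:prices} holds in every outcome, so
summing over all jobs yields $E[ALG]\le1.86\cdot OPT$.
\end{proof}

\section{Conclusion}
For test-preemptive scheduling on any number of identical machines, we have
lowered the competitive ratios for the total weighted completion time from
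$2.7763$ to $2.25$ for deterministic algorithms and from $2.5110$ to $1.86$ for
randomized algorithms. Both values are also below the corresponding
single-machine guarantees of~\cite{BS}. Each algorithm needs only a priority
queue, and its parameters do not depend on~$m$.

We do not claim that either ratio is optimal. By Example~\ref{ex:tight}, a
noticeably better deterministic bound requires a different rule, for instance
one that adapts to earlier test outcomes. For the randomized rule we have no
matching example. It also remains open whether the best possible competitive
ratio depends on the number of machines at all.

\end{document}
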